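# Optimal Swap-Angle and Amplitude Estimation under Unbounded Phase Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent amplification estimates a gate angle at the Heisenberg limit when every application of the gate is the same. In hardware, the phases of a gate wander during the experiment. We determine, up to absolute constants, how accurately any quantum protocol can estimate a swap angle under such drift. The only assumption on the drift is a bound on its mean-square change at each time lag. It may be unbounded, non-stationary and correlated over any range, and its distribution is unknown. One formula covers every such bound, every scale of the angle and every number of calls. The same formula holds for amplitude estimation with a drifting oracle in any dimension. When the phases move by order one during $T$ calls, the Heisenberg rate $1/T$ survives exactly down to Brownian roughness. The optimal protocol never estimates the phases. It uses a randomized echo whose leading bias cancels for every realization of the drift.

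---

Robust phase estimation, Floquet calibration and amplitude estimation obtain their precision by repeating one unitary many times [2–4]. Dong, Gross and Niu [1] identified the main obstacle to doing so on superconducting hardware. The swap angle $\theta$ of a two-qubit gate is stable, but its phases drift, and repetition amplifies $\theta$ only when a control phase matches them. Their quantum signal-processing phase estimation (QSPE) separates $\theta$ from the phases by Fourier analysis. They prove it optimal for fixed phases and a fixed family of circuits, and they study drift numerically and experimentally. They leave open optimality against errors other than sampling noise, optimality over all circuits, and an extension to large systems.

The general theory of noisy metrology does not settle these questions. It treats a specified noise model, possibly with memory [6–8], or finitely many nuisance parameters [9]. Other work lets the quantity of interest itself move [10–12]. Here the quantity of interest is fixed, while every call brings new nuisance parameters with an unknown joint law. The closest work is that of Hu et al. [5] on mean estimation with non-identical oracles. They retain a quadratic speedup when each oracle can be repeated exactly, logarithmically many times, and they prove limitations when it cannot. A drifting gate never repeats exactly, although nearby calls are similar.

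In this work we find exactly what that similarity is worth, up to absolute constants, over all protocols and in any dimension.

## Results

### Gate and oracle models with drift

A protocol makes $T\ge2$ calls, and the $t$-th call applies a unitary $U_t$. Between calls it may use arbitrary known gates, ancillas and measurements. The sequence $(U_t)$ may be random, but it is drawn independently of the protocol's coins and outcomes. The goal is to estimate a number $p\in[0,\bar p]$, where $0<\bar p\le1/2$ is known.

**Problem 1 (drifting $U$-gate).** Up to an arbitrary global phase,

$$
U_t=e^{i\alpha_t\Pi}R_\theta\,e^{-i\beta_t\Pi},\qquad 
R_\theta=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad \Pi=|1\rangle\langle1| .
$$

Estimate $p=\sin^2\theta$, where $0\le\theta\le\pi/4$, using forward calls only. The distance between two calls is defined by

$$
\delta(t,t')^2=\bar p\,\big(|\alpha_t-\alpha_{t'}|^2+|\beta_t-\beta_{t'}|^2\big),
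$$

with differences taken on the circle.

This is the gate model of [1], with $\alpha=\varphi-\chi-\pi/2$ and $\beta=-\varphi-\chi-\pi/2$.

**Problem 2 (drifting oracle).** The $U_t$ act on a space of any finite dimension, $\Pi$ is a known projector, and $\|\Pi U_t|0\rangle\|^2=p$ for every $t$. Estimate $p$ when the $t$-th call applies either $U_t$ or $U_t^\dagger$, as the protocol chooses. Here $\delta(t,t')=\min_\omega\|U_t-e^{i\omega}U_{t'}\|$.

In both problems, the only assumption on the drift is

$$
\mathbb E\,\delta(t,t')^2\le D(|t-t'|)\qquad\text{for all }t,t'. \tag{1}
$$

The known function $D$ is called the *structure function*. We assume that $D(0)=0$, that $D(k)$ is nondecreasing and that $D(k)/k^2$ is nonincreasing. By the triangle inequality, imposing the last condition costs at most a factor of four. We extend $D$ to real arguments by linear interpolation, so $D(h)=hD(1)$ for $0\le h\le1$.

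### The minimax error

Let $\mathcal E(T)$ be the infimum of all $\varepsilon$ for which some protocol is within $\varepsilon$ of $p$ with probability at least $2/3$, for every $p\le\bar p$ and every drift satisfying (1).

**Theorem 3.** There are absolute constants $c,C>0$ such that, in each of Problems 1 and 2, $c\,\varepsilon_*\le\mathcal E(T)\le C\varepsilon_*$, where

$$
\varepsilon_*=\min\left\{\bar p,\ \ \sqrt{\frac{\bar p}{T}},\ \ \min_{0<h\le\bar p^{-1/2}}\Big[D(h)+\frac1{hT}\Big]\right\}. \tag{2}
$$

The first two terms are the errors of guessing and of direct sampling. In the third, $h$ is a *gain*: the phase that the protocol collects per call and per unit change of $p$. A larger gain lowers the statistical error $1/(hT)$ and raises the drift error $D(h)$.

For $T\gg\bar p^{-1/2}$, the Heisenberg limit $\sqrt{\bar p}/T$ therefore survives precisely when $D(\bar p^{-1/2})=O(\sqrt{\bar p}/T)$. This condition concerns the drift during one Rabi period. The distance travelled during the whole experiment is irrelevant.

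The upper bound for Problem 1 does not follow from that for Problem 2. Inverses are unavailable, and a phase change $\Delta$ counts only as $\sqrt{\bar p}\,\Delta$, although it can move the gate by order $\Delta$ in norm. This factor is essential for the small swap angles measured in [1].

### Echo estimation

Write $Z=1-2\Pi$, $P=|0\rangle\langle0|$ and $P^\perp=1-P$. Suppose we can approximately apply a unitary $V$ and its inverse, and that we have a guess $\hat x\in[-1,1]$ for $x=\langle0|V^\dagger ZV|0\rangle$. Let $V_1,V_2,V_3$ be successive attempts at $V,V^\dagger,V$. For a small coupling $\lambda$, put $\eta=\arg(\cos\lambda+i\hat x\sin\lambda)$ and define

$$
\begin{aligned}
C_+(\lambda)&=e^{i\lambda Z}\,V_3\,(e^{-2i\eta}P-P^\perp)\,V_2\,e^{i\lambda Z}\,V_1|0\rangle,\\
C_-(\lambda)&=e^{i\lambda Z}\,V_3V_2\,e^{-i\lambda Z}\,V_1|0\rangle,\\
C_0(\lambda)&=V_3PV_2V_1|0\rangle\otimes|0\rangle+e^{-2i\lambda Z}V_3P^\perp V_2V_1|0\rangle\otimes|1\rangle .
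\end{aligned} \tag{3}
$$

The last tensor factor in $C_0$ is a flag qubit.

An *echo block* runs one of these three circuits, chosen uniformly at random. A probe qubit controls the coupling, which is $+\lambda$ when the probe is $|1\rangle$ and $-\lambda$ when it is $|0\rangle$. The calls themselves are not controlled. Everything except the probe is then discarded. For a given drift, the block multiplies the probe's coherence $\langle X\rangle+i\langle Y\rangle$ by

$$
a=\frac13\sum_{j\in\{+,-,0\}}\langle C_j(-\lambda)|C_j(\lambda)\rangle ,\qquad |a|\le 1. \tag{4}
$$

The circuit $C_+$ is a spin echo about the unknown state $V|0\rangle$. Without drift, it leaves the probe with a phase proportional to $\lambda(x-\hat x)$ and almost no entanglement. The next block starts afresh, so a change of the gate between blocks does no harm.

The other two circuits have no effect on the probe without drift. Their role is to cancel the bias caused by drift inside a block. Whenever the last call has $\langle0|V_3^\dagger ZV_3|0\rangle=x$, we have the exact identity

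$$
\partial_\lambda a\big|_{\lambda=0}=\frac{4i}{3}(1-q)(x-\hat x),\qquad q=\|P^\perp V_2V_1|0\rangle\|^2 . \tag{5}
$$

At this order, drift can rescale the signal but cannot move its zero.

For small gains we take $V=U$ and reduce $\lambda$. For large gains we fix $\lambda$ and let $V$ be an amplified gate made from $O(h)$ calls. Supplementary Notes 2–5 construct these blocks and prove the following statement.

**Proposition 4.** In either problem, let $0<h\le\bar p^{-1/2}$. There are an integer $m\le C(1+h)$ and a slope $\kappa>0$ with $m/\kappa\le C/h$ and $\kappa\bar p\le1/20$ such that the following holds. For each guess $\hat p\in[0,\bar p]$ there is a block of $m$ consecutive calls for which

$$
|a-1+i\kappa(p-\hat p)|\le\kappa\Big(\frac{|p-\hat p|}{100}+\xi\Big)\qquad\text{whenever }|p-\hat p|\le5h. \tag{6}
$$

The variable $\xi\ge0$ depends only on the drift during the block, and $\mathbb E\,\xi\le CD(h)$.

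> **Box 1. Echo estimation.** The constants $K$ and $r$ are absolute.
>
> 1. Choose the $h$ that minimizes $\rho=D(h)+1/(hT)$ in (2).
> 2. For the first $\lceil T/2\rceil$ calls, measure $\Pi$ on $U_t|0\rangle$. Let $\hat p$ be the observed frequency, clipped to $[0,\bar p]$.
> 3. Put $e_j=2^{-j}\min\{\bar p,5\sqrt{\bar p/T}\}$. Let $J\ge0$ be the least index with $e_J\le K\rho$.
> 4. For $j=0,\dots,J-1$:
>    - Prepare the probe in $|+\rangle$, apply $M_j=\lfloor1/(10\kappa e_j)\rfloor$ blocks, and measure $Y$.
>    - Average $r(J-j)$ such runs to obtain $\bar Y$.
>    - Replace $\hat p$ by $\hat p-\bar Y/(M_j\kappa)$, clipped to $[0,\bar p]$.
> 5. Output $\hat p$.

### Optimality analysis

Random phases shrink the mean swap amplitude, so a drifting gate can imitate a steady gate with a smaller angle. A drift with correlation time $h\ge1$ can hide a change of order $D(h)$ in $p$. We show that no protocol detects it while $hTD(h)$ is small. When $TD(1)>1$, the drift may be detectable, but measuring how much it hides reduces to estimating the bias of a classical coin. These two arguments give the two sides of $h=1$ in (2). Both allow entanglement, error correction, adaptivity and inverse calls (Supplementary Note 6).

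Evaluating (2) for power laws gives the following rates, where $\asymp$ denotes equality up to constant factors.

**Corollary 5.** Let $D(k)=\bar p\,\sigma^2k^{2H}$ for integers $k\ge1$, with $0<\sigma\le1$ and $0\le H\le1$. Put $Q=\bar p\sigma^2T$. Then

$$
\mathcal E(T)\asymp
\begin{cases}
\min\big\{\bar p,\ (\sqrt{\bar p}+Q^{1/(1+2H)})/T\big\},&Q\le1,\\[2pt]
\sqrt Q/T,&Q\ge1.
\end{cases}
$$

In particular, fix $\bar p$ and let $\sigma=T^{-H}$, so that the phases may move by order one during the experiment. Then $\mathcal E(T)\asymp T^{-\min\{1,\,H+1/2\}}$. The Heisenberg rate holds if and only if $H\ge1/2$, the exponent of Brownian motion.

*Proof.* The two terms in brackets in (2) are equal at $h=Q^{-1/(1+2H)}$ if $Q\le1$, and at $h=Q^{-1/2}$ if $Q\ge1$. Cap this value at $\bar p^{-1/2}$ and substitute. ∎

When $\theta\asymp\sqrt{\bar p}$, an error $\varepsilon$ in $p$ corresponds to an error $\varepsilon/\theta$ in $\theta$. As long as it is below $\theta$, this error has the following order.

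| Phase drift | Error in $\theta$ |
|---|---|
| Diffusive, $H=1/2$ | $T^{-1}+\sigma T^{-1/2}$ |
| Bounded speed, $H=1$ | $T^{-1}+(\sigma^2/\theta)^{1/3}\,T^{-2/3}+\sigma T^{-1/2}$ |

In the second row the phases can randomize completely within about $1/\sigma$ calls. Yet the error for large $T$ is that of drift-free circuits of depth $1/\sigma^2$.

### Comparison with prior art

The QSPE signal is linear in $\theta$ at low depth. If $\alpha_t=\beta_t=\pm\sigma$ with independent signs, its linear term reports $\theta\cos\sigma$, however many shots are taken. The error in Theorem 3 always tends to zero.

For ordinary amplitude estimation at constant $\bar p$, the standard perturbation bound guarantees error $O(1/T)$ when $D(T)=O(T^{-2})$. Theorem 3 needs only $D(1)=O(1/T)$, and shows that this condition is necessary.

The echo also improves the repetition requirement of [5] for oracles with a common success probability. Suppose the oracle in Problem 2 is constant on each consecutive triple of calls and changes arbitrarily between triples. Aligned three-call blocks then have $\xi=0$, and Box 1 with $h=1$ and $\rho=1/T$ has error $O(1/T)$. Three uses of each oracle suffice at every precision.

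## Discussion

Optimal amplification of a swap angle requires neither phase matching nor phase tracking. Each short block uses the gate as its own phase reference and passes on a single phase that is nearly independent of the drift. The registers on which the gate acts are discarded after $O(1+h)$ calls, and only the probe must remain coherent for longer.

The result has definite limits. Known gates and ancillas are ideal, $p$ is constant, and a valid $D$ is known in advance. The lower bound is a worst case over (1), so a particular known noise process may be easier. The constants are large and have not been optimized. It remains open to find the exact rate when the probe's coherence time is also limited, or when $D$ must be learned from the same calls.

## Methods

The construction uses amplitude amplification [4], phase-adjusted Grover steps [14], the invariant planes of qubitization [15], and exact inversion of a qubit gate [13]. Its protection against phase errors is in the spirit of error-corrected sensing [7]. The repetition schedule comes from Heisenberg-limited phase estimation [2,17]. The lower bounds build on the hybrid argument [16] and on classical simulation of channel families [6].

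Throughout, $c$, $C$ and $O(\cdot)$ involve absolute constants that may change from line to line. Unmarked norms are Euclidean norms or operator norms.

---

# Supplementary Information

## Supplementary Note 1. Preliminaries

Number the calls in a block $1,\dots,m$ and write $\delta_t=\delta(1,t)$. Let $a_0$ be the value that $a$ would take if every call equalled the first. We call this the *static* case. Global phases of calls cancel in (4), because no call is controlled.

Problem 1 needs three tools.

**Inversion.** We use the following published result.

**Lemma 6 (Yoshida, Soeda and Murao [13]).** There is a fixed circuit with five calls to $U\in\mathrm{SU}(2)$ that applies exactly $U^\dagger$ to a data qubit and leaves its ancillas in a fixed state independent of $U$ and of the data.

Their four-call circuit leaves two ancillas in the state $(U\otimes1)|\text{singlet}\rangle$. A fifth call, on the second of these qubits, restores the singlet.

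**Sign control.** Let $\Sigma$ be a Hermitian involution on other registers. Put

$$
\Gamma=1\otimes\frac{1+\Sigma}2+Z\otimes\frac{1-\Sigma}2,\qquad U^\Sigma=\Gamma\,(U\otimes1)\,\Gamma .
$$

This costs one call. It applies the $U$-gate with angle $\pm\theta$ on the eigenspace $\Sigma=\pm1$. Using $U^\Sigma$ for each call in Lemma 6 gives $(U^\Sigma)^\dagger$ in the static case. At $\theta=0$ we have $U^\Sigma=U\otimes1$, whatever the phases are.

**Twirling.** At the start of a block, draw uniform angles $\alpha_0,\beta_0$ and a uniform bit $j$. Replace every call $U_t$ in the block by $e^{i\alpha_0\Pi}Y^jU_tY^je^{-i\beta_0\Pi}$. Up to global phase, this keeps $\theta$ and changes the phases to $\alpha_0+(-1)^j\alpha_t$ and $\beta_0+(-1)^j\beta_t$. In Problem 1, both $a$ and $q$ include the average over these choices.

Interpolate the phases by $\alpha_t(s)=\alpha_1+s(\alpha_t-\alpha_1)$, with the difference taken in $[-\pi,\pi]$, and likewise for $\beta_t$. Twirled quantities are invariant under common shifts of the phases and under negating all phases. They are therefore even in $s$. Shifting both phases by $\pi$ negates $\theta$, so they are also even in $\theta$.

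## Supplementary Note 2. Analytical structure of the echo

We always take $0<\lambda\le\lambda_0$, where $\lambda_0$ is a small absolute constant fixed in Note 5.

**Lemma 7.** If $V_1=V_3=V$ and $V_2=V^\dagger$, then

$$
a=1+\frac{4i}3\lambda(x-\hat x)\big(1+O(\lambda)\big).
$$

*Proof.* The states $C_-$ and $C_0$ do not depend on $\lambda$, so each has overlap $1$ in (4).

Put $\psi=V|0\rangle$ and $z=\cos\lambda+ix\sin\lambda$. There is a vector $v\perp|0\rangle$ such that

$$
V^\dagger e^{i\lambda Z}\psi=z|0\rangle+i\sin\lambda\,v,\qquad V^\dagger e^{-i\lambda Z}\psi=\bar z|0\rangle-i\sin\lambda\,v .
$$

Let $\zeta=\arg z-\eta$ and $w=\bar z(e^{2i\zeta}-1)$. The middle gate of $C_+$ maps the first vector to the second plus $w|0\rangle$. Hence

$$
C_+(\lambda)=\psi+w\,e^{i\lambda Z}\psi,\qquad C_+(-\lambda)=\psi+\bar w\,e^{-i\lambda Z}\psi .
$$

Their overlap is $1+2wz+O(|w|^2)=1+4i|z|^2\zeta+O(\zeta^2)$. Finally, $|z|^2=1+O(\lambda^2)$, and

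$$
\zeta=\arctan(x\tan\lambda)-\arctan(\hat x\tan\lambda)=\lambda(x-\hat x)(1+O(\lambda^2)).\qquad∎
$$

**Lemma 8.** Identity (5) holds for any unitary $V_1$, any isometry $V_2$ into the system and an environment, and any unitary $V_3$ with $\langle0|V_3^\dagger ZV_3|0\rangle=x$.

*Proof.* Put $y=V_2V_1|0\rangle$, $Z'=V_3^\dagger ZV_3$ and $x_1=\langle0|V_1^\dagger ZV_1|0\rangle$. Each $C_j$ is a unit vector, so at $\lambda=0$ we have $\partial_\lambda a=\frac23\sum_j\langle C_j|\partial_\lambda C_j\rangle$. Since $\partial_\lambda\eta=\hat x$ there,

$$
\begin{aligned}
-i\langle C_+|\partial_\lambda C_+\rangle&=x_1-2\hat x(1-q)+\langle y|(P-P^\perp)Z'(P-P^\perp)|y\rangle,\\
-i\langle C_-|\partial_\lambda C_-\rangle&=-x_1+\langle y|Z'|y\rangle,\\
-i\langle C_0|\partial_\lambda C_0\rangle&=-2\langle y|P^\perp Z'P^\perp|y\rangle .
\end{aligned}
$$

The sum is $2\langle y|PZ'P|y\rangle-2\hat x(1-q)$. Because $PZ'P=xP$, it equals $2(1-q)(x-\hat x)$. ∎

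The next two notes prove the following lemma, one problem at a time.

**Lemma 9.** In each problem, and for each $\hat p\in[0,\bar p]$, there are blocks of two kinds. In both, put $\kappa=\frac83\lambda N^2$.

(a) A *short block* has $N=1$ and $m\le7$, and it satisfies

$$
a_0=1-i\kappa(p-\hat p)(1+O(\lambda)),\qquad |a-a_0|\le C\big(\lambda^2+\lambda|p-\hat p|\big)\sum_t\delta_t^2 .
$$

(b) For each integer $n\ge1$ with $n^2\bar p\le c$, a *long block* has $N\in\{2n,2n+1\}$ and $n\le m\le54n$, and it satisfies

$$
a_0=1-i\kappa(p-\hat p)\big(1+O(\lambda+n^2\bar p/\lambda)\big),\qquad |a-a_0|\le Cm\sum_t\delta_t^2 .
$$

## Supplementary Note 3. Blocks for a drifting oracle

Write $U=U_1$ and $p=\sin^2\theta$. Take

$$
V=\big(U(2P-1)U^\dagger Z\big)^nU,
$$

with $n=0$ for the short block. In the actual circuit, each occurrence of $U$ or $U^\dagger$ uses the next call. Thus $N=2n+1$ and $m=3N$.

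**Static value.** Amplitude amplification gives $x=\cos(2N\theta)$. Let $\hat x$ be its value at $p=\hat p$. For $n=0$ we have $x=1-2p$. For $n\ge1$, use $d(\theta^2)/dp=1+O(\bar p)$ and $\frac{d}{du}\cos\sqrt u=-\frac12+O(u)$ to obtain

$$
x-\hat x=-2N^2(p-\hat p)\big(1+O(n^2\bar p)\big). \tag{7}
$$

Lemma 7 now gives both formulas for $a_0$.

**Effect of drift.** Up to phase, $U_t=e^{iG_t}U$ with $G_t$ Hermitian and $\|G_t\|\le\frac\pi2\delta_t$. Let $a(s)$ be the value of (4) for the calls $e^{isG_t}U$. Then

$$
|a''(s)|\le4\Big(\sum_t\|G_t\|\Big)^2\le Cm\sum_t\delta_t^2 .
$$

We show that $a'(0)$ obeys the same bound.

If $p=0$, the static state just after a forward call, or just before an inverse call, is a multiple of $U|0\rangle$. To first order each $G_t$ then contributes a global phase, and $a'(0)=0$.

Suppose $p>0$. Write $U|0\rangle=\cos\theta\,b+\sin\theta\,g$, with unit vectors $b\in\ker\Pi$ and $g\in\operatorname{ran}\Pi$. The static circuit alternates between the plane with basis $b,g$ and the plane with basis $|0\rangle,\ U^\dagger(-\sin\theta\,b+\cos\theta\,g)$. In these bases $U=R_\theta$, every other gate is diagonal, and negating $\lambda$ is complex conjugation.

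Treat the two flag values of $C_0$ separately. Inserting $G_t$ once in the ket and once in the bra then gives terms of the form

$$
\pm i\,f_1^{\mathsf T}(\tilde G_t-\tilde G_t^{\mathsf T})f_2 ,
$$

where $f_1,f_2\in\mathbb C^2$ and $\tilde G_t$ is the compression of $G_t$ to $\operatorname{span}\{b,g\}$. Hence

$$
a'(0)=\sum_tc_t\operatorname{Im}\langle g|G_t|b\rangle ,
$$

with coefficients $c_t$ that do not depend on the $G_t$.

To bound $c_t$, let $A(\theta_1,\dots,\theta_m)$ be the value of (4) on the planes when call $t$ uses $R_{\theta_t}$ and all other gates are fixed. Taking $e^{isG_t}$ to be a real rotation shows that $c_t=-\partial_tA(\theta,\dots,\theta)$. Conjugation by $\operatorname{diag}(1,-1)$ shows that $A$ is even under negating all its arguments. Its gradient therefore vanishes at the origin. Its second partial derivatives are at most $4$ in modulus, so $|c_t|\le4m\theta$.

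Every call has the same $p$. Expanding $\|\Pi e^{iG_t}U|0\rangle\|^2=p$ gives

$$
\sin2\theta\,\big|\operatorname{Im}\langle g|G_t|b\rangle\big|\le2\|G_t\|^2 .
$$

The factors of $\theta$ cancel, and $|a'(0)|\le Cm\sum_t\delta_t^2$. Taylor's theorem proves part (b).

For part (a), apply the same argument to $\partial_\lambda^2a$. The formula for $a'(0)$ and the evenness of $A$ hold at every $\lambda$, so they survive differentiation. Since $m=3$ and $\eta$ has bounded derivatives, the derivative bounds change only by absolute constants. Thus

$$
|\partial_\lambda^2(a-a_0)|\le C\sum_t\delta_t^2,\qquad q\le C\sum_t\delta_t^2, \tag{8}
$$

where the second bound follows from $q\le\delta_2^2$. At $\lambda=0$ we have $a=a_0=1$, and Lemma 8 gives $\partial_\lambda(a-a_0)=-\frac{4i}3q(x-\hat x)$. Taylor's theorem in $\lambda$ proves part (a). ∎

## Supplementary Note 4. Blocks for a drifting $U$-gate

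We must now use forward calls only and gain a factor $\bar p$ in the drift error. To gain this factor, we make each block exactly insensitive to the phases at $\theta=0$. All blocks are twirled as in Note 1.

### A. The short block

Let $V_1$ and $V_3$ be single calls, and put $\hat x=1-2\hat p$. To construct $V_2$, prepare an extra qubit in $|+\rangle$ and let $\Sigma$ be its Pauli $Z$ operator. Then:

1. Apply $\Gamma$ to the data and the extra qubit.
2. Run the circuit of Lemma 6 with sign-controlled calls.
3. Apply $\Gamma$ again.
4. Flip the data qubit if the extra qubit is in $|-\rangle$.

In the static case, both values of $\Sigma$ yield $U^\dagger$, because $Z(ZUZ)^\dagger Z=U^\dagger$. The extra qubit stays in $|+\rangle$, and $V_2=U^\dagger$. Lemma 7 gives $a_0$, and $m=7$.

Now let $\theta=0$, with arbitrary phases and data input $|0\rangle$. Step 1 does nothing, and step 2 does not involve the extra qubit. After step 3, that qubit is $|-\rangle$ exactly when the data is $|1\rangle$. Step 4 therefore returns the data to $|0\rangle$, so $q=0$. If also $\hat p=0$, then $\eta=\lambda$ and all three states in (3) are independent of $\lambda$. In that case $a=1$ identically.

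The quantity $\partial_s^2\partial_\lambda^2a$ is a quadratic form in the phase displacements. Its coefficients are smooth functions of $(\theta,\hat p,\lambda)$ and of the phases, on a compact domain. They are even in $\theta$ and vanish at $\theta=\hat p=0$. They are therefore $O(\theta^2+\hat p)=O(\bar p)$. Since $a$ is even in $s$, integrating twice in $s$ gives the first bound in (8).

Likewise, $q$ is smooth, is even in each of $s$ and $\theta$, and vanishes when either is zero. This gives the second bound in (8). Lemma 8 applies for each value of the twirl, and part (a) follows as in Note 3.

### B. A rotation protected against phase errors

We construct a *cell*, which acts on a logical qubit $L$. It uses a fresh work qubit, on which the gate acts, and a fresh selector qubit. These two start in a superposition of the two input states of QSPE,

$$
|\Omega\rangle=\frac{|+\rangle|0\rangle+|{+i}\rangle|1\rangle}{\sqrt2}.
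$$

On the selector and $L$, put $\Sigma=|0\rangle\langle0|\otimes X_L+|1\rangle\langle1|\otimes Y_L$. Define

$$
F=2|\Omega\rangle\langle\Omega|-1,\qquad W(\gamma)=U^\Sigma e^{i\gamma Z}(U^\Sigma)^\dagger .
$$

Each $W(\gamma)$ costs six calls. The cell applies

$$
W(\pi/4)\,F\,W(\gamma)\,F\,W(\pi/4),\qquad \cot\gamma=2\hat p(1-\hat p),\quad 0<\gamma\le\pi/2,
$$

and discards everything except $L$. It costs 18 calls.

The logical qubit enters only through sign control. Hence **at $\theta=0$ the cell is the identity channel on $L$, for all values of its phases.**

We now compute the static cell. Write $X^\alpha=\cos\alpha\,X+\sin\alpha\,Y$ and $\mu=\sin\theta\cos\theta$. Then $W(\gamma)=e^{i\gamma B}$, where

$$
B=\cos2\theta\,Z+\sin2\theta\,X^\alpha\otimes\Sigma,\qquad B^2=1,\qquad \langle\Omega|B|\Omega\rangle=\mu X_L^\alpha .
$$

Let $\ell_\pm$ be the eigenvectors of $X_L^\alpha$. The vector $|\Omega\rangle\ell_\pm$ and its image under $B$ span a plane invariant under $B$ and $F$. With Pauli matrices $\tau_x,\tau_z$ on that plane and $\nu=\sqrt{1-\mu^2}$, we have

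$$
F=\tau_z,\qquad B=\pm\mu\tau_z+\nu\tau_x,\qquad B':=FBF=\pm\mu\tau_z-\nu\tau_x .
$$

Put $f=2\hat p(1-\hat p)-2p(1-p)$. Using $BB'+B'B=-2(1-2\mu^2)$ and $\mu^2=p(1-p)$, we find

$$
\begin{aligned}
e^{i\pi B/4}e^{i\gamma B'}e^{i\pi B/4}
&=\sin\gamma\,\big[1-2\mu^2+i(1+f)B+iB'\big]\\
&=\sin\gamma\,\big[1-2\mu^2\pm i\mu(2+f)\tau_z+if\nu\tau_x\big].
\end{aligned}
$$

The ancillas thus leave $|\Omega\rangle$ with probability at most $f^2\le4(p-\hat p)^2$. Otherwise the cell applies the unitary

$$
e^{i\vartheta X_L^\alpha},\qquad \tan\vartheta=\frac{\mu(2+f)}{1-2\mu^2}. \tag{9}
$$

### C. The long block

Run the echo on $L$. Let each of $V_1$ and $V_3$ consist of $n$ cells, and let $V_2$ consist of $n$ cells conjugated by $Z_L$. Thus $m=54n$, and we put $N=2n$.

**Static value.** Replacing each cell by the unitary (9) changes $a_0$ by $O(n(p-\hat p)^2)$, which is $\kappa|p-\hat p|\cdot O(\bar p/\lambda)$. After this replacement, Lemma 7 applies with $x=\cos(2n\vartheta)$. Let $\hat x$ be the value of $x$ at $p=\hat p$. By (9), $\vartheta^2$ is smooth in $(p,\hat p)$ near the origin, with $\partial_p\vartheta^2=4+O(\bar p)$. Hence (7) holds, and the formula for $a_0$ follows.

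**Effect of drift.** Fix $\hat p$, $\lambda$ and the twirl. Let $\Lambda_j(\theta,s)$ be the channel of cell $j$. Let $\Delta_j^2$ be the sum of $|\alpha_t-\alpha_1|^2+|\beta_t-\beta_1|^2$ over its calls, so that $\bar p\sum_j\Delta_j^2=\sum_t\delta_t^2$. A cell is a smooth function of boundedly many angles, and it is the identity at $\theta=0$. For $0\le k,l\le2$, this gives

$$
\|\partial_\theta^k\partial_s^l\Lambda_j\|_\diamond\le C\Delta_j^l,\qquad\text{and}\qquad \|\partial_s^l\Lambda_j\|_\diamond\le C|\theta|\Delta_j^l\quad\text{if }l\ge1 .
$$

Each overlap in (4) is the trace of the image of $|0\rangle\langle0|$ under a composition of the $3n$ cells and fixed trace-norm contractions. Expand $\partial_\theta^2\partial_s^2a$ by the product rule, for $n|\theta|\le1$. There are two kinds of terms.

- Both $s$-derivatives fall on one cell $j$. According as two, one or none of the $\theta$-derivatives fall on $j$, the terms total $O(\Delta_j^2)$, $O(n\Delta_j^2)$ or $O(n^2|\theta|\Delta_j^2)$.
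- The $s$-derivatives fall on distinct cells $j,j'$. If $k$ of the $\theta$-derivatives fall elsewhere, there are $O(n^k)$ choices, and at least $k$ of the cells $j,j'$ receive no $\theta$-derivative. These terms total $O((n|\theta|)^k\Delta_j\Delta_{j'})$.

By Cauchy–Schwarz, $|\partial_\theta^2\partial_s^2a|\le Cn\sum_j\Delta_j^2$.

After averaging over the twirl, $\partial_s^2a$ is even in $\theta$ and vanishes at $\theta=0$. Also, $a$ is even in $s$. Integrating twice in each variable gives

$$
|a-a_0|\le C\theta^2n\sum_j\Delta_j^2\le Cm\sum_t\delta_t^2 .
$$

This completes the proof of Lemma 9. ∎

## Supplementary Note 5. Robust estimator against drift and sampling error

*Proof of Proposition 4.* Choose $\lambda_0$ small, and then a large constant $h_0\ge1$.

If $h\le h_0$, use the short block with $\lambda=\lambda_0h/h_0$. The hypothesis $|p-\hat p|\le5h$ gives $|p-\hat p|=O(\lambda)$. By Lemma 9(a), $|a-a_0|\le\kappa\xi$ with $\xi=C\lambda\sum_t\delta_t^2$. Since $\lambda\le\min\{h,1\}$ and $m\le7$, we have $\mathbb E\,\xi\le C\lambda D(1)\le CD(h)$.

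If $h>h_0$, use the long block with $\lambda=\lambda_0$ and $n=\lfloor h/h_0\rfloor$. Then $n^2\bar p\le h_0^{-2}$. By Lemma 9(b), we may take $\xi=(C/m)\sum_t\delta_t^2$. Its mean is at most $CD(m)\le C(m/n)^2D(n)\le CD(h)$.

In both cases, the choice of constants makes the relative error in $a_0$ at most $1/100$ and gives $\kappa\bar p\le1/20$. The bounds on $m$ and $m/\kappa$ follow from Lemma 9. ∎

*Proof of the upper bound in Theorem 3.* Whatever the drift is, the outcomes in step 2 of Box 1 are independent Bernoulli variables with mean $p$. By Chebyshev's inequality, $|\hat p-p|\le e_0$ except with probability $2/25$. If $J=0$ we are done.

Otherwise, taking $K\ge5$, we have $5\sqrt{\bar p/T}\ge e_0>5/(hT)$. Thus $h>(\bar pT)^{-1/2}\ge\sqrt{\bar p/T}$, and $e_0\le5h$. Proposition 4 therefore applies at every stage that starts with $|\hat p-p|\le e_j$.

Consider such a stage, and condition on the drift and on all earlier outcomes. Blocks use independent coins. A run with multipliers $a_1,\dots,a_M$, where $M=M_j$, thus has $\mathbb E\,Y=\operatorname{Im}\prod_ia_i$. Since $|a_i|\le1$,

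$$
\Big|\prod_ia_i-1-\sum_i(a_i-1)\Big|\le\frac12\Big(\sum_i|a_i-1|\Big)^2 .
$$

Put $u=M\kappa e_j\in[1/20,1/10]$ and $w=\kappa\sum_i\xi_i$. If $w\le1$, then (6) gives

$$
|\mathbb E\,Y+M\kappa(p-\hat p)|\le\frac u{100}+w+\frac{(1.01u+w)^2}2\le\frac u8+2w .
$$

If $w>1$, the final bound holds trivially. Before clipping, the update therefore has bias at most $e_j/8+2\bar\xi_j$, where $\bar\xi_j$ is the average of $\xi$ over the stage. The new error is at most $e_j/2$ if

$$
\bar\xi_j\le e_j/16\qquad\text{and}\qquad|\bar Y-\mathbb E\,\bar Y|\le1/80 .
$$

The positions of the blocks are fixed in advance, and $\xi$ does not depend on $\hat p$. Moreover, $e_j>2^{J-1-j}K\rho$. By Markov's inequality, the first condition fails at some stage with probability at most

$$
\sum_j\frac{16\,CD(h)}{e_j}\le\frac{32C}K .
$$

The runs of a stage are conditionally independent. By Hoeffding's inequality, the second condition fails at stage $j$ with probability at most $2e^{-r(J-j)/12800}$. Choose $r$ so that these probabilities sum to at most $1/10$.

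The number of calls in step 4 is

$$
\sum_jr(J-j)M_jm\le\frac{Cr}{h}\sum_j\frac{J-j}{e_j}\le\frac{Cr}{hK\rho}\le\frac{Cr}{K}\,T .
$$

Choose $K$ so that this is at most $T/3\le\lfloor T/2\rfloor$, and so that the Markov bound is at most $1/10$. The total failure probability is below $1/3$. On success, the error is at most $e_J\le\min\{e_0,K\rho\}\le K\varepsilon_*$. ∎

## Supplementary Note 6. Lower bounding the error of every protocol

All instances below are $U$-gates with $\alpha_t=\beta_t$, that is,

$$
U_t=\cos\theta\cdot1+\sin\theta\,\big(e^{i\alpha_t}|1\rangle\langle0|-e^{-i\alpha_t}|0\rangle\langle1|\big).
$$

Here $\|U_t-U_{t'}\|\le\sqrt{\bar p}\,|\alpha_t-\alpha_{t'}|$, so an instance satisfying (1) in Problem 1 also satisfies it in Problem 2. Every estimate below holds equally for inverse calls.

We use the two-point principle. If, for every protocol, two instances give output laws at total variation distance less than $1/3$, then $\mathcal E(T)$ is at least half the difference of their values of $p$.

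### A. No drift

Take $\alpha_t=0$, $\theta_1=\arcsin\sqrt{\bar p}$ and $\theta_0=\max\{0,\theta_1-1/(8T)\}$. Replacing one call at a time shows that the output laws are within distance $1/8$. Since $p_1-p_0=\sin(\theta_1-\theta_0)\sin(\theta_1+\theta_0)$,

$$
\mathcal E(T)\ge c\min\{\bar p,\sqrt{\bar p}/T\}. \tag{10}
$$

This settles the case $D\equiv0$. Otherwise, let $h_*$ be the unique solution of $h_*D(h_*)=1/T$. Taking $h=\min\{h_*,\bar p^{-1/2}\}$ shows that the inner minimum in (2) is at most $2\max\{\sqrt{\bar p}/T,D(h_*)\}$. In view of (10), it remains to prove

$$
\mathcal E(T)\ge c\min\{\bar p,\sqrt{\bar p/T},D(h_*)\}. \tag{11}
$$

### B. Correlated drift, $h_*\ge1$

Put $k=\lceil h_*\rceil$, $\varepsilon=\min\{\bar p,D(h_*)\}$ and $\sigma^2=\varepsilon/(100\bar p)$. Then $kT\varepsilon\le2$ and $\varepsilon\le D(k)$.

Let $g_0,g_1,\dots$ be independent standard Gaussians. For $t=jk+l$ with $0\le l<k$, set

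$$
\alpha_t=\sigma\Big(g_j\cos\frac{\pi l}{2k}+g_{j+1}\sin\frac{\pi l}{2k}\Big).
$$

Each $\alpha_t$ has variance $\sigma^2$ and is independent of $(\alpha_{t'})_{t'\le t-2k}$. Consecutive values differ by at most $\pi\sigma/(2k)$ in $L^2$, and all correlations are nonnegative. Hence, at lag $l$,

$$
\mathbb E\,\delta^2\le6\bar p\sigma^2\min\{1,l^2/k^2\}\le D(k)\min\{1,l^2/k^2\}\le D(l).
$$

The first instance uses this drift with $p_1=\bar p$. Put $v=\bar p(1-e^{-\sigma^2})$, which lies in $[\varepsilon/200,\varepsilon/100]$. For every $t$,

$$
\mathbb E\,U_t=\sqrt{1-v}\,R_{\theta_0},\qquad p_0:=\sin^2\theta_0=\frac{\bar p-v}{1-v}.
$$

The second instance is the constant gate $R=R_{\theta_0}$. Note that $p_1-p_0\ge v/2$.

Let $E_t=U_t-R$. Both matrices lie in $\mathrm{SU}(2)$, so $\|E_t\|^2=2-\operatorname{tr}(R^\dagger U_t)$. It follows that $\mathbb E\|E_t\|^2\le2v$ and $\|\mathbb E\,E_t\|\le v$. The difference between the two channels of call $t$ is

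$$
\Phi_t(\varrho)=E_t\varrho R^\dagger+R\varrho E_t^\dagger+E_t\varrho E_t^\dagger .
$$

It satisfies $\|\Phi_t\|_\diamond\le2\|E_t\|$ and $\|\mathbb E\,\Phi_t\|_\diamond\le4v$.

Let $\varrho_t$ be the protocol's state just before call $t$ for a given drift, including all classical records. By telescoping, the two averaged final states differ in trace norm by at most $\sum_t\|\mathbb E\,\Phi_t(\varrho_t)\|_1$.

Define $\varrho_t'$ by replacing with $R$ the calls at times $t-2k<t'<t$. Then $\varrho_t'$ is independent of $\Phi_t$, and $\|\varrho_t-\varrho_t'\|_1\le2\sum_{t'}\|E_{t'}\|$. By Cauchy–Schwarz,

$$
\|\mathbb E\,\Phi_t(\varrho_t)\|_1\le4v+4\sum_{t'}\mathbb E\,\|E_t\|\|E_{t'}\|\le4v+16kv\le20kv .
$$

The total variation distance is at most $10kvT\le1/5$. Therefore $\mathcal E(T)\ge v/4\ge\varepsilon/800$, which proves (11) in this case.

### C. Independent drift, $h_*<1$

Here $D(1)>1/T$ and $D(h_*)=\sqrt{D(1)/T}$. Put $w=\min\{\bar p,D(1)\}$ and fix $p_0=\sin^2\theta_0=\bar p/2$. For $0\le v\le w/20$, take

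$$
p=p_0+v(1-p_0)\le\bar p,\qquad \sigma=\arcsin\sqrt{v/p},
$$

and let $\alpha_t=\pm\sigma$ with independent uniform signs. At every nonzero lag,

$$
\mathbb E\,\delta^2\le4\bar p\sigma^2\le\pi^2\bar p\,v/p\le2\pi^2v\le D(1),
$$

so (1) holds.

These choices give $U_t=\sqrt{1-v}\,R_{\theta_0}\pm i\sqrt v\,X$. Averaging over the sign removes the cross terms in the channel. Each call therefore applies $R_{\theta_0}$ with probability $1-v$ and $X$ with probability $v$. Neither unitary depends on $v$. The output of any protocol is thus a fixed randomized function of $T$ independent Bernoulli variables with mean $v$.

Compare $v_1=w/20$ with the value $v_0$ defined by $\sqrt{v_0}=\max\{0,\sqrt{v_1}-1/(10\sqrt T)\}$. The squared Hellinger distance of one sample is

$$
(\sqrt{v_1}-\sqrt{v_0})^2+(\sqrt{1-v_1}-\sqrt{1-v_0})^2\le2(\sqrt{v_1}-\sqrt{v_0})^2\le\frac1{50T}.
$$

For $T$ samples, the total variation distance is therefore at most $1/\sqrt{50}<1/3$. The two values of $p$ differ by at least

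$$
\frac{v_1-v_0}2\ge c\min\{w,\sqrt{w/T}\}=c\min\{\bar p,\sqrt{\bar p/T},D(h_*)\},
$$

where the last equality uses $D(1)>1/T$. This proves (11) and completes the proof of Theorem 3. ∎
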